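# Determining the regret of Bayesian optimization with pairwise MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC-BO (Yi et al., 2024) replaces Gaussian process Thompson sampling by a Metropolis–Hastings chain that compares two points at a time. We ask how closely this chain can concentrate at the optimum when it may run for arbitrarily long. For the squared exponential kernel and every objective with a nondegenerate interior maximum in dimension $d\ge4$, the regret exponent at stationarity is almost surely $1-2/d$, and no nondecreasing schedule of transition numbers lowers it. This is the exponent obtained by choosing the best of $t$ uniform random points in round $t$. For Matérn kernels of smoothness $\nu>d/2$ with noisy observations, the regret is $T^{1-2/d+1/\nu+o(1)}$ whenever $2/d+1/\nu\le1/2$. These results locate the exact threshold beyond which the Thompson sampling rate claimed for MCMC-BO fails.

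## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by querying points suggested by a Gaussian process (GP) surrogate. Thompson sampling (TS) queries the maximizer of a posterior sample. In practice the sample is drawn on a finite set of candidates, and in high dimensions any affordable set is too coarse.

Yi et al. (2024) avoid this set by letting one candidate move. Their algorithm, MCMC-BO, proposes a Gaussian step and accepts it according to the posterior odds that the new point beats the current one. They note that the stationary distribution differs from that of TS, and state that it nevertheless satisfies the TS regret bound.

We ask how fine a discretization such a moving candidate is worth. The answer is about $t$ random points in round $t$, even after infinitely many transitions.

The mechanism is as follows. The probability of accepting a poor region stays appreciable until that region has been queried, so the chain keeps leaving the optimum at a rate of roughly $1/t$. Once it has left, it needs about $1/V$ proposals to return to a set of volume $V$. It therefore cannot concentrate on a set much smaller than $1/t$. Making this rigorous requires handling a nonreversible chain with no explicit stationary distribution, driven by data that it collected itself.

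Our contributions are the following.

- We prove an almost sure regret lower bound for MCMC-BO. It holds for each objective with a regular maximum and for every nondecreasing schedule of transition numbers, including exact stationarity.
- We prove a matching upper bound. For nondegenerate interior maxima in dimension $d\ge2$, the TS rate is attained up to a factor $T^{o(1)}$ if and only if $2/d+1/\nu\ge1/2$. In particular, the regret theorem of Yi et al. is false in general.
- We show that, for such maxima, mixing proposal scales restores the TS rate with the same acceptance rule.

## 2 Related Work

Markov chains built from pairwise comparisons are used for ranking (Negahban et al., 2017), and Bijl et al. (2016) approximate TS through pairwise challenges between particles. The only regret statement we know for MCMC-BO is that of Yi et al. (2024). Fan and Pleiss (2026) describe convergence speed as the limitation of such methods. Small acceptance rates are indeed a classical obstacle to convergence (Roberts and Tweedie, 1996; Brown and Jones, 2022). The obstruction found here remains after convergence, and it arises because the acceptance rate cannot become small enough.

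Approximate sampling can give linear regret (Phan et al., 2019), although accurate samplers for a prescribed target can preserve the usual rates (Xu et al., 2022; Bloor et al., 2026). Recent lower bounds for exact GP-TS concern the dependence on the failure probability (Takeno and Iwazaki, 2026) and logarithmic factors (Wang et al., 2026). The closest rate to ours is an upper bound of Kim et al. (2025): TS on $t$ uniform candidates has regret $\tilde O(\gamma_T\sqrt T+T^{1-1/d})$.

Our proofs use standard drift arguments, bump functions as in Scarlett et al. (2017), and a count of uncertain queries as in Cai et al. (2021). Mixing dyadic step sizes is an established device in random search (Dietzfelbinger et al., 2010; Golovin et al., 2020).

## 3 Background

### 3.1 The Gaussian process model

Let $D=[0,1]^d$. Let $k$ be a Matérn kernel of smoothness $\nu>1$ or the squared exponential (SE) kernel, for which we put $\nu=\infty$. We normalize $k(x,x)=1$ and write
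$$r=2+d/\nu .$$
Every $h$ in the reproducing kernel Hilbert space $H_k$ is Lipschitz with constant $C\|h\|_k$.

The objective $f\in H_k$ has $\|f\|_k\le B$. In round $t$ we query $x_t$ and observe $f(x_t)$ plus conditionally $R$-sub-Gaussian noise, where $R=0$ is allowed. Let $\mu_t$, $k_t$ and $\sigma_t$ be the posterior mean, covariance and standard deviation given the first $t-1$ observations, computed with a fixed noise parameter $\lambda>0$. Then $k_t$ is the reproducing kernel of $H_k$ under the norm
$$\|h\|_t^2=\|h\|_k^2+\lambda^{-1}\sum_{s<t}h(x_s)^2 .$$

The maximum information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+K/\lambda)$ over Gram matrices $K$ of $n$ points. We use three known facts.

1. With probability at least $1-\delta$, for all $t$,
$$\|\mu_t-f\|_t\le B+R\sqrt{2(\gamma_{t-1}+\log(1/\delta))/\lambda}.\tag{1}$$
This is the self-normalized bound of Abbasi-Yadkori (2013); see also Whitehouse et al. (2023, Theorem 1).
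2. Every query sequence satisfies $\sum_{t\le n}\log(1+\sigma_t(x_t)^2/\lambda)\le2\gamma_n$ (Srinivas et al., 2010, Lemma 5.3).
3. We have $\gamma_n=n^{1-2/r+o(1)}$ (Janz et al., 2026, Table 1).

### 3.2 Regret and Thompson sampling

Let $x^*$ maximize $f$. Define the gap $g=f(x^*)-f$ and the regret $R_T=\sum_{t\le T}g(x_t)$. The *regret exponent* is $\limsup_{T\to\infty}\log R_T/\log T$.

GP-TS maximizes a sample $f_t\sim GP(\mu_t,v_t^2k_t)$ over a fine grid. Chowdhury and Gopalan (2017) use the inflation
$$v_t=B+R\sqrt{2(\gamma_{t-1}+1+\log(2/\delta))}\tag{2}$$
and obtain $R_T=\tilde O(v_T\sqrt{T\gamma_T})$. Yi et al. state the resulting bound $\tilde O(\gamma_T\sqrt T)$ for MCMC-BO.

## 4 The Algorithm

Yi et al. describe their algorithm on the continuum and analyze it on grids of mesh $O(t^{-2})$. To cover both, let $[x]_t$ be either $x$ itself or the centre of the cell containing $x$ in such a regular grid. With $f_t\sim GP(\mu_t,v_t^2k_t)$, the acceptance probability is
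$$\alpha_t(x,y)=\min\left\{1,\ \frac{\mathbb P\big(f_t([y]_t)\ge f_t([x]_t)\big)}{\mathbb P\big(f_t([x]_t)\ge f_t([y]_t)\big)}\right\}.$$

> **Round $t$ of MCMC-BO with Metropolis–Hastings transitions**
>
> Input: transition number $N_t$ and a fixed proposal variance $\Theta>0$.
>
> 1. Draw $X_0$ uniformly from $D$.
> 2. For $n=0,\dots,N_t-1$, draw $Y\sim\mathcal N([X_n]_t,\Theta I)$. If $Y\in D$, set $X_{n+1}=Y$ with probability $\alpha_t(X_n,Y)$. In all other cases set $X_{n+1}=X_n$.
> 3. Query $x_t=[X_{N_t}]_t$.

A *schedule* is a deterministic nondecreasing sequence $N_t\in\{0,1,\dots,\infty\}$. For fixed data, every standardized difference of posterior means is at most $\|\mu_t\|_t/v_t$, so $\alpha_t$ is bounded below. By Doeblin's theorem the chain converges in total variation to a unique stationary distribution. The value $N_t=\infty$ means sampling from that distribution.

## 5 Regret Analysis

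**Notation and assumptions.** We write $\mathbb E_t$ for expectation given the history before round $t$.

*Assumption 1.* For some $\kappa\ge1$ and $c,C>0$,
$$g(x)\ge c|x-x^*|^2\quad(x\in D),\qquad c\Delta^\kappa\le\operatorname{vol}\{g\le\Delta\}\le C\Delta^\kappa\quad(0<\Delta\le1).$$

We call an interior maximum *nondegenerate* if $g(x)\asymp|x-x^*|^2$ on $D$. It has $\kappa=d/2$. In general, the best of $t$ uniform points has gap of order $t^{-1/\kappa}$.

*Assumption 2.* The inflation $v_t$ is deterministic and nondecreasing, with $v_t\ge c(1+R\sqrt{\gamma_{t-1}})$. Moreover $v_s/v_t\to1$ when $t\to\infty$ and $s/t\to1$, and $v_t^r=t^{\theta+o(1)}$ for some $\theta\in[0,1)$.

Without noise, this allows the plain posterior $v_t=1$, with $\theta=0$. With noise, the choice (2) qualifies when $\nu>d/2$, with $\theta=d/(2\nu)$. The ratio condition holds for it because $\gamma_n/n$ is nonincreasing, by submodularity of information gain. In this notation the TS rate is
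$$v_T\sqrt{T\gamma_T}=T^{1-(1-\theta)/r+o(1)}.\tag{3}$$

Let $A_t(x)$ be the probability that a proposal made from $x$ in round $t$ is accepted. The central quantity is the smallest acceptance rate
$$\Lambda_t=\inf_{x\in D}A_t(x).$$
Both assumptions are in force from now on. All statements hold almost surely, and their constants may depend on the run.

### 5.1 Overview of Proof

Full proofs are in the appendices. First, the chain can concentrate only where it rejects almost every proposal.

**Lemma 1.** *In round $t$, the state $X_n$ has a density $p_n(x)\le C\min\{n+1,\,1/A_t(x)\}$.*

The main step shows that a single point with a small acceptance rate suppresses exploration by the whole chain. This includes exploration through long sequences of small moves. A high moment of the gap measures how often clearly poor points are queried.

**Lemma 2.** *For all $a,\epsilon>0$ there is an integer $m\ge\kappa$ such that, for all large $t$ with $N_t\ge t^a$,*
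$$\mathbb E_t\,g(x_t)^m\le t^{\epsilon}(\Lambda_t+t^{-2}).$$

Conversely, the acceptance rate cannot be small until enough poor points have been queried. This holds even for the analytic SE kernel.

**Lemma 3.** *For every integer $m\ge1$ and every $K>0$ there is $c>0$ such that, for all large $t$, the inequality $\sum_{s<t}g(x_s)^m\le Kv_t^r$ implies $\Lambda_t\ge c$.*

Together these lemmas force $\Lambda_t\ge t^{\theta-1-\epsilon}$ infinitely often. Posterior variances decrease with time, so each such round is preceded by many similar ones.

**Lemma 4.** *Let $0<u<\min\{\kappa,2\}$ and $\epsilon>0$. For all large $t$, if $\Lambda_t\ge t^{-u}$ or $N_t\le t^u$, then $R_t\ge t^{1-u/\kappa-\epsilon}$.*

For the upper bound, put $\omega_t=\min\{1,v_t\sigma_t(x_t)\}$. The analysis of TS compares the first moments of $g(x_t)$ and $\omega_t$. For the pairwise chain we compare their $\kappa$-th moments, in which rare uncertain queries weigh much more.

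**Lemma 5.** *For all large $t$ with $N_t\ge t^2$,*
$$\mathbb E_t\,g(x_t)^\kappa\le C(\log t)^{\kappa+2}\big(\mathbb E_t\,\omega_t^\kappa+1/t\big).$$

These lemmas give our main results.

**Theorem 6.** *If $\kappa>1$, then for every schedule*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ \ge\ 1-\frac{1-\theta}{\kappa}.$$

**Theorem 7.** *If $N_t\ge t^2$ for all $t$, then*
$$R_T\le T^{\,1-(1-\theta)/\max\{\kappa,r\}+o(1)}.$$
*For $\kappa\ge r$ the regret exponent is therefore exactly $1-(1-\theta)/\kappa$. If in addition $\theta>0$, then $\log R_T/\log T$ converges to this value.*

Thus some schedule attains the rate (3), up to a factor $T^{o(1)}$, if and only if $\kappa\le2+d/\nu$.

## 6 Examples

### 6.1 Interior maxima

Take any $f\in H_k$ with a nondegenerate interior maximum, for instance $f=k(\cdot,x^*)$. Use the inflation (2) and $N_t\ge t^2$. The condition $\kappa\ge r$ becomes $2/d+1/\nu\le1/2$, which for the SE kernel means $d\ge4$. Under it, Theorem 7 gives the following.

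| Setting | Exponent of the TS bound | Regret exponent of MCMC-BO |
|---|---|---|
| SE, $R\ge0$ | $\frac12$ | $1-\frac2d$ |
| Matérn, $R=0$ | $\frac{\nu+d}{2\nu+d}$ | $1-\frac2d$ |
| Matérn, $R>0$, $\nu>d/2$ | $\frac12+\frac d{2\nu+d}$ | $1-\frac2d+\frac1\nu$ |

When $2/d+1/\nu<1/2$, the last column is strictly larger. For $d=10$ and $\nu=20$ with noise, MCMC-BO has regret $T^{0.85+o(1)}$, whereas the bound stated by Yi et al. is $\tilde O(T^{0.7})$. The probability that this bound holds at horizon $T$ therefore tends to zero. Our estimates are uniform over schedules (Appendix A), so the same is true for any horizon-dependent transition number $N(T)\ge T^2$.

The proof outline of Yi et al. bounds the probability of moving from the best grid point to a bad point, and infers that bad points have little stationary mass. That mass also depends on the time needed to return, which here is polynomial in $t$.

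### 6.2 A maximum at a vertex

For the SE kernel, let $f=k(\cdot,z)$ with $z=(-1,\dots,-1)$. Then $x^*=0$, $g(x)\asymp|x|$ and $\kappa=d$. For $d\ge2$ and $N_t\ge t^2$, the regret exponent is $1-1/d$. This is exactly the exponent that Kim et al. (2025) guarantee for TS on $t$ uniform candidates.

### 6.3 Proposals on all scales

Faster returns remove the loss.

**Proposition 8.** *Let $f$ have a nondegenerate interior maximum. Give each proposal in round $t$ the standard deviation $2^{-J}$, with $J$ drawn afresh and uniformly from $\{0,\dots,\lceil\log_2t\rceil\}$. If $N_t\ge t$, then $R_T=O\big(v_T\sqrt{T\gamma_T}\,\log^2T\big)$.*

## 7 Conclusion and Future Work

With a fixed proposal scale, the pairwise chain cannot concentrate better than a random candidate set of about $t^{1-\theta}$ points, however long it runs. This determines its regret exponent in high dimensions.

The results are asymptotic for fixed $d$ and $\Theta$, with one query per round. They do not contradict the finite-budget experiments of Yi et al., which also use trust regions and space partitions. We have not treated the Langevin variant, or noisy observations without inflation. When $\theta=0$, our lower bound holds along a subsequence of horizons, and it remains open whether $\log R_T/\log T$ converges.

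## Appendix A Preliminaries

**Conditional sums.** For an adapted sequence $Y_t\in[0,1]$, both
$$\exp\sum_{t\le T}\big(Y_t-(e-1)\mathbb E_tY_t\big)\qquad\text{and}\qquad\exp\sum_{t\le T}\big((1-1/e)\mathbb E_tY_t-Y_t\big)$$
are nonnegative supermartingales. Hence there is almost surely a finite $C$ such that, for all $T$,
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_tY_t+C,\qquad\sum_{t\le T}\mathbb E_tY_t\le2\sum_{t\le T}Y_t+C.\tag{4}$$
After rescaling, we apply this to countably many powers of $g(x_t)$ and $\omega_t$.

**Conventions.** By (1) and Assumption 2, $b=\sup_t\|\mu_t-f\|_t/v_t$ is almost surely finite. Fix a run on which $b<\infty$ and (4) holds. Our estimates for a single round are deterministic consequences of $\|\mu_t-f\|_t\le bv_t$, so they hold along this run.

Constants $c,C$, and the meaning of "large $t$", may depend on the problem and on fixed auxiliary parameters. They depend on the run only through $b$ and the constants in (4). By (1) and Ville's inequality, these have tail bounds that do not depend on the schedule.

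Write $L=\log t$ and $g_t(x)=g([x]_t)$. Since $|g_t-g|\le Ct^{-2}$, for large $t$ we have
$$c\min\{1,\Delta\}^\kappa\le\operatorname{vol}\{g_t\le\Delta\}\le C\min\{1,\Delta\}^\kappa\qquad(\Delta\ge1/t).\tag{5}$$
The proposal density $Q(x,y)$ lies in $[c,C]$ on $D\times D$, and each proposal leaves $D$ with probability at least $c$. Also $v_t\le\sqrt t$ for large $t$, because $\theta/r<1/2$.

**Acceptance probabilities.** The standard deviation of $f_t([x]_t)-f_t([y]_t)$ is the pseudometric
$$\rho_t(x,y)=v_t\sup\{|h([x]_t)-h([y]_t)|:\|h\|_t\le1\}.\tag{6}$$
Define
$$\zeta_t(x,y)=\frac{(g_t(y)-g_t(x))_+}{\rho_t(x,y)}.$$
If $\rho_t(x,y)=0$, then $g_t(x)=g_t(y)$ and $\alpha_t(x,y)=1$, and we set $\zeta_t=0$. Within one round we omit the index on $\alpha,\zeta,\rho$ and $A$.

Let $z=(\mu_t([y]_t)-\mu_t([x]_t))/\rho$, and let $\Phi$ be the standard normal distribution function. Then $\alpha=\min\{1,\Phi(z)/\Phi(-z)\}$ lies between $\Phi(z)$ and $2\Phi(z)$. By (6), $z$ is within $b$ of $(g_t(x)-g_t(y))/\rho$. Thus $\Phi(-\zeta-b)\le\alpha\le2\Phi(-\zeta+b)$, and for each $\eta\in(0,1]$,
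$$c_\eta\,e^{-(1+\eta)\zeta^2/2}\le\alpha\le C_\eta\,e^{-(1-\eta)\zeta^2/2}.\tag{7}$$
We use three consequences.

**(a)** A proposal in $D$ that does not increase $g_t$ is accepted with probability at least $c$. In particular, $A(x)\ge c\,g_t(x)^\kappa$ when $g_t(x)\ge1/t$.

**(b)** We always have $\zeta\alpha\le C$. If $\zeta\ge3\sqrt L$, then $\alpha\le Ct^{-4}$.

**(c)** Let $(\zeta,\alpha)$ and $(\zeta',\alpha')$ belong to two moves, possibly in different rounds, and let $0<\eta\le1/4$. If $\zeta'\ge(1-\eta)\min\{\zeta,4\sqrt L\}$, then
$$\alpha'\le Ct^{8\eta}(\alpha+t^{-2}).$$
Indeed, (b) applies when $\zeta>4\sqrt L$. Otherwise (7) gives $\alpha'\le C\alpha^{1-4\eta}$, and $\alpha^{1-4\eta}\le t^{8\eta}(\alpha+t^{-2})$.

**Proof of Lemma 1.** We have $p_0=1$ and
$$p_{n+1}(y)=(1-A(y))p_n(y)+\int p_n(x)Q(x,y)\alpha(x,y)\,dx\le(1-A(y))p_n(y)+C.$$
Hence $p_n\le C\sum_{j=0}^n(1-A)^j\le C\min\{n+1,1/A\}$. The bound passes to the stationary limit. ∎

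**Flows.** The *flow* at step $n$ is the measure $F_n(dx,dy)=p_n(x)Q(x,y)\alpha(x,y)\,dx\,dy$ on accepted moves. Both of its marginals have density at most $C$, the first by Lemma 1 and the second because $Q\le C$. For bounded $\phi$,
$$\mathbb E_t\phi(X_{n+1})-\mathbb E_t\phi(X_n)=\int(\phi(y)-\phi(x))\,dF_n.\tag{8}$$

Suppose a transition kernel holds at every state with probability at least $q\le1/2$. It can be written $qI+(1-q)P'$, so its $n$-th power is a binomial mixture of powers of $P'$. By unimodality, the binomial laws with $n$ and $n+1$ trials differ in $\ell^1$ by at most twice the largest atom of the first. Therefore
$$\left|\int(\phi(y)-\phi(x))\,dF_n\right|\le\frac{C\|\phi\|_\infty}{\sqrt{qn}}.\tag{9}$$
For $n=\infty$ the left side vanishes.

## Appendix B The Lower Bound

### Proof of Lemma 2

Choose $\eta\in(0,1/4]$ with $\kappa\eta<a$ and $(8+\kappa)\eta<\epsilon$. Choose an integer $m\ge\max\{2/\eta,\kappa\}$, and $M\ge2$ with
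$$\frac{1-1/M}{1+4/(M\sqrt\eta)}\ge1-\eta.$$
Put $\Delta=t^{-\eta}$, $G=\max\{g_t,\Delta\}$ and $\bar\Lambda=\Lambda_t+t^{-2}$. Pick a point $o$ with $A(o)\le\bar\Lambda$, so that
$$\int\alpha(o,y)\,dy\le C\bar\Lambda.\tag{10}$$
Define $w(x)=\rho(o,x)$ and $S=\{x:w(x)>G(x)/\sqrt{\eta L}\}$. We apply (8) to the bounded function $G^m$ and consider four kinds of moves.

*Moves with an endpoint in $S$.* For $x\in S$ we have $\zeta(o,x)\le\sqrt{\eta L}$, and so $\alpha(o,x)\ge ct^{-\eta}$ by (7). Then (10) gives $\operatorname{vol}S\le Ct^\eta\bar\Lambda$. The marginals of $F_n$ have bounded densities, so these moves have flow at most $Ct^\eta\bar\Lambda$.

*Moves with $x,y\notin S$ and $G(y)\ge MG(x)$.* Here $G(y)=g_t(y)$ and $g_t(y)-g_t(x)\ge(1-1/M)g_t(y)$. Let $\bar\zeta=\min\{\zeta(o,y),4\sqrt L\}$. Then
$$\bar\zeta\,w(y)\le g_t(y),\qquad\bar\zeta\,w(x)\le\frac{4g_t(y)}{M\sqrt\eta}.$$
Since $\rho(x,y)\le w(x)+w(y)$, the choice of $M$ gives $\zeta(x,y)\ge(1-\eta)\bar\zeta$. By (c),
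$$\alpha(x,y)\le Ct^{8\eta}(\alpha(o,y)+t^{-2}).$$
By (10), these moves have flow at most $Ct^{8\eta}\bar\Lambda$.

*Moves with $x,y\notin S$ and $G(x)<G(y)<MG(x)$.* Here
$$G(y)-G(x)\le\zeta(x,y)\rho(x,y)\le C\zeta(x,y)G(x)/\sqrt L.$$
By (b), $(G(y)^m-G(x)^m)\,\alpha(x,y)\le CG(x)^m/\sqrt L$. For given $x$, the possible $y$ have volume at most $CG(x)^\kappa$. These moves contribute at most $CL^{-1/2}\,\mathbb E_tG(X_n)^{m+\kappa}$ to (8).

*Moves with $G(x)\ge2\Delta$ and $g_t(y)\le G(x)/2$.* Each at least halves $G^m$. By (a) and (5), their contribution is at most
$$-c\,\mathbb E_t\big[G(X_n)^{m+\kappa};\,G(X_n)\ge2\Delta\big]\le-c\,\mathbb E_tG(X_n)^{m+\kappa}+Ct^{-2}.$$

The first three kinds include every move that increases $G$. Write $W_n=\mathbb E_tG(X_n)^m$. For large $t$ the negative term absorbs the term with $L^{-1/2}$, and $G\ge\Delta$ gives
$$W_{n+1}\le(1-c\Delta^\kappa)W_n+Ct^{8\eta}\bar\Lambda.$$
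For every $n\ge t^a$, and also in the limit $n\to\infty$, it follows that
$$W_n\le C\exp(-ct^{a-\kappa\eta})+Ct^{(8+\kappa)\eta}\bar\Lambda\le t^\epsilon\bar\Lambda.\qquad∎$$

### Proof of Lemma 3

Fix a closed cube $U\subset D$ that does not contain $x^*$. We construct a constant $c_0>0$ and a set $U_t$ of volume at least $c$ such that each $y\in U_t$ admits $\psi\in H_k$ with
$$\|\psi\|_t\le Cv_t,\qquad\psi([y]_t)\ge1,\qquad\psi\le1/2\ \text{ on }\{g\le c_0\}.$$
This suffices. If $g_t(x)\le c_0$ and $y\in U_t$, then (6) gives $\rho(x,y)\ge c$, so $\zeta(x,y)\le C$ and $\alpha(x,y)\ge c$. Hence $A(x)\ge c$. If $g_t(x)>c_0$, then $A(x)\ge c$ by (a).

*SE kernel.* Take $\psi(x)=C_1|x-x^*|^{2m}k(x,x^*)$, with $C_1$ chosen so that $\psi\ge1$ on $U$. This is a linear combination of derivatives of $k(x,\cdot)$ at $x^*$, so it belongs to $H_k$. Assumption 1 gives $0\le\psi\le Cg^m$. Thus $\psi\le1/2$ on $\{g\le c_0\}$ for small $c_0$, and
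$$\|\psi\|_t^2\le C+C\sum_{s<t}g(x_s)^m\le Cv_t^2,$$
since $r=2$. Let $U_t$ be the cube concentric with $U$ with half its side.

*Matérn kernel.* Take $0<c_0<\min_Ug$. By hypothesis, $U$ contains at most $Cv_t^{2+d/\nu}$ earlier queries. Divide $U$ into $n^d$ equal cubes, where $n=\lceil v_t^{1/\nu}\rceil$. At least half of them have at most $Cv_t^2$ queries in their interior.

In each of these cubes, place a rescaled copy $\psi$ of a fixed smooth bump. The bump has values in $[0,1]$, is supported in the interior, and equals one on the concentric cube of half the side. The Matérn norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$. Hence $\|\psi\|_k^2\le Cn^{2\nu}\le Cv_t^2$, and so $\|\psi\|_t\le Cv_t$.

Let $U_t$ be the union of the corresponding concentric cubes of a quarter of the side. Their sides are at least $ct^{-1/2}$, so for large $t$ rounding keeps their points in the region where $\psi=1$. ∎

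### Proof of Lemma 4

Fix a small $\eta\in(0,1/4]$ with $u+8\eta<\min\{\kappa,2\}$, and let $t-t^{1-\eta}\le s\le t$. We first show that
$$\Lambda_t\le Ct^{8\eta}\big(\Lambda_s+t^{-\min\{\kappa,2\}}\big).\tag{11}$$

Fix $x$, and write $\Gamma=g_s(y)-g_s(x)$. By (5) and (a), the points $y$ with $\Gamma\le1/t$ have volume at most
$$C\max\{g_s(x),1/s\}^\kappa\le C(A_s(x)+t^{-\kappa}).$$

Now suppose $\Gamma>1/t$. Since $\|h\|_t\ge\|h\|_s\ge\|h\|_k$, formula (6) and the Lipschitz bound give
$$\rho_t(x,y)\le(v_t/v_s)\rho_s(x,y)+Cv_tt^{-2}.$$
Put $\bar\zeta=\min\{\zeta_s(x,y),4\sqrt L\}$. Using $v_t/v_s\to1$ and $v_t\le\sqrt t$, we obtain $\bar\zeta\rho_t(x,y)\le(1+o(1))\Gamma$. Also $g_t(y)-g_t(x)\ge(1-o(1))\Gamma$. Both estimates are uniform in $s,x,y$. Thus $\zeta_t(x,y)\ge(1-\eta)\bar\zeta$, and (c) gives
$$\alpha_t(x,y)\le Ct^{8\eta}(\alpha_s(x,y)+t^{-2}).$$
Integrating over both classes of $y$ and taking the infimum over $x$ proves (11).

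If $\Lambda_t\ge t^{-u}$, then (11) gives $\Lambda_s\ge ct^{-u-8\eta}$. If $N_t\le t^u$, then $N_s\le t^u$. In either case, Lemma 1 bounds the density of the final state in round $s$ by $Ct^{u+8\eta}$.

Let $\Delta=ct^{-(u+8\eta)/\kappa}$ with $c$ small. For large $t$ this exceeds $1/s$, so (5) shows that $g(x_s)>\Delta$ with conditional probability at least $1/2$. Summing over $s$ and using (4),
$$R_t\ge ct^{1-\eta-(u+8\eta)/\kappa}-C.$$
Taking $\eta$ small enough proves the lemma. ∎

### Proof of Theorem 6

If $N_t\le t^{1-\theta}$ infinitely often, apply Lemma 4 with $u=1-\theta$.

Otherwise Lemma 2 applies for all large $t$, with $a=1-\theta$. Fix a small $\epsilon>0$, with $\epsilon<\theta$ if $\theta>0$, and take the corresponding $m$. Suppose that $\Lambda_t\le t^{\theta-1-2\epsilon}$ for all large $t$. Lemma 2 and (4) give
$$\sum_{s<t}g(x_s)^m=O\Big(1+\sum_{s<t}s^{\theta-1-\epsilon}\Big).$$
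This is $O(1)$ if $\theta=0$ and $O(t^{\theta-\epsilon})$ if $\theta>0$. In both cases it is $O(v_t^r)$. Lemma 3 then bounds $\Lambda_t$ away from zero, a contradiction.

Thus $\Lambda_t>t^{\theta-1-2\epsilon}$ infinitely often. Apply Lemma 4 with $u=1-\theta+2\epsilon$ and let $\epsilon\to0$. ∎

## Appendix C The Upper Bounds

### Proof of Lemma 5

Let $F=F_{N_t}$ and $X=X_{N_t}$. Since $N_t\ge t^2$, the right side of (9) is at most $C\|\phi\|_\infty/t$. Put
$$G=\max\{g_t,1/t\},\qquad E(x)=Lv_t\sigma_t([x]_t),\qquad I=\mathbb E_t\min\{1,E(X)\}^\kappa+1/t.$$
Then $\rho(x,y)\le(E(x)+E(y))/L$. Let $\mathcal M$ be the set of moves with $g_t(y)\le2E(x)$. By (5) and $\kappa\ge1$, we have $F(\mathcal M)\le CI$.

*Flow into uncertain points.* For $j\ge0$, let
$$S_j=\{x:E(x)>g_t(x),\ E(x)>2^j/t\}.$$
Applying (9) to the indicator of $S_j$ gives $F(D\times S_j)\le F(S_j\times D)+C/t$.

Consider a move from $x\in S_j$ that is not in $\mathcal M$ and does not end in $S_{j+1}$. It has $g_t(y)>2E(x)>2^{j+1}/t$, and hence $E(y)\le g_t(y)$. It also has $g_t(x)<E(x)<g_t(y)/2$. Therefore $\zeta(x,y)\ge L/3$, and by (b) such moves have flow at most $Ct^{-4}$. It follows that
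$$F(D\times S_j)\le F(D\times S_{j+1})+CI.$$
The set $S_j$ is empty once $2^j\ge tLv_t$. Summing over $j$ gives $F(D\times S_0)\le CLI$.

*Drift of $\log G$.* We have $|\log G|\le CL$, so (9) gives
$$\int\log\frac{G(y)}{G(x)}\,dF\ge-CL/t.\tag{12}$$
Moves in $\mathcal M$ or ending in $S_0$ contribute at most $CL^2I$ to this integral.

Any other move with $G(y)>G(x)$ has $G(y)=g_t(y)>1/t$ and $E(x),E(y)\le g_t(y)$. Hence
$$1-\frac{G(x)}{G(y)}\le\frac{2\zeta(x,y)}{L}.$$
If $G(y)>2G(x)$, then $\zeta\ge L/4$, and these moves contribute at most $CLt^{-4}$. If $G(y)\le2G(x)$, then $\log(G(y)/G(x))\le4\zeta/L$. By (b) and (5), these moves contribute at most $CL^{-1}\mathbb E_tG(X)^\kappa$.

Finally, by (a) and (5), moves with $G(x)\ge2/t$ and $g_t(y)\le G(x)/2$ contribute at most $-c\,\mathbb E_tG(X)^\kappa+C/t$.

Substituting these bounds in (12) gives $\mathbb E_tG(X)^\kappa\le CL^2I$ for large $t$. Since $I\le L^\kappa(\mathbb E_t\omega_t^\kappa+1/t)$, the lemma follows. ∎

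### Proof of Theorem 7

Suppose that $n$ of the first $T$ rounds have $\sigma_t(x_t)>\tau$, where $0<\tau\le1$. Discarding all other observations can only increase these variances. The last two facts in Section 3.1 then give
$$cn\tau^2\le\gamma_n\le n^{1-2/r}T^{o(1)},$$
so $n\le\tau^{-r}T^{o(1)}$, uniformly in $\tau$.

Consequently, the rounds with $2^{-j-1}<\omega_t\le2^{-j}$ contribute at most $v_T^rT^{o(1)}$ to $\sum_{t\le T}\omega_t^r$. Those with $\omega_t\le1/T$ contribute at most one. Summing over $O(\log T)$ values of $j$ gives
$$\sum_{t\le T}\omega_t^r\le T^{\theta+o(1)}.$$

Let $p=\max\{\kappa,r\}$. Since $\omega_t^p\le\omega_t^r$, Hölder's inequality, Lemma 5 and (4) give
$$\sum_{t\le T}g(x_t)^\kappa\le T^{1-\kappa(1-\theta)/p+o(1)}.\tag{13}$$
A second application of Hölder's inequality gives $R_T\le T^{1-(1-\theta)/p+o(1)}$. For $\kappa\ge r$ this matches Theorem 6.

It remains to prove convergence when $\kappa\ge r$ and $\theta>0$. Fix a small $\epsilon>0$, take $m\ge\kappa$ from Lemma 2 with $a=2$, and put $H_T=\sum_{t\le T}g(x_t)^m$. By (13), $H_T\le T^{\theta+o(1)}$.

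Suppose $H_T\le v_{\lceil T/2\rceil}^r$ for a large $T$. Then Lemma 3, Lemma 1 and (5) give $\mathbb E_tg(x_t)^m\ge c$ for all $T/2\le t\le T$. By (4), $H_T\ge cT-C$, which is impossible since $\theta<1$. Thus $H_T=T^{\theta+o(1)}$, and (4) gives
$$\sum_{t\le T}\mathbb E_t\,g(x_t)^m=T^{\theta+o(1)}.$$

Since $\theta>0$, the rounds $t\le T^{1-\epsilon}$ contribute a vanishing fraction of this sum. For every large $T$, some $t\in(T^{1-\epsilon},T]$ therefore satisfies
$$\mathbb E_t\,g(x_t)^m\ge T^{\theta-1-\epsilon}\ge t^{-u},\qquad u=\frac{1-\theta+\epsilon}{1-\epsilon}.$$
Lemma 2 gives $\Lambda_t\ge t^{-u-2\epsilon}$, and Lemma 4 gives
$$R_T\ge R_t\ge T^{(1-\epsilon)(1-(u+2\epsilon)/\kappa-\epsilon)}.$$
Let $\epsilon\to0$. ∎

### Proof of Proposition 8

The bounds on $\alpha$ in Appendix A do not depend on the proposal. The new chain holds with probability at least $c/L$, because a proposal with $J=0$ leaves $D$ with probability at least $c$. With $F=F_{N_t}$, the right side of (9) is thus at most $C\|\phi\|_\infty\sqrt{L/t}$.

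Suppose $g_t(x)\ge1/t$, and let $\ell=|[x]_t-x^*|\ge ct^{-1/2}$. A ball of radius $c\ell$ about $x^*$ lies in $D$, and $g_t\le g_t(x)/2$ on it. One of the proposal scales is comparable to $\ell$, so the chain moves into this ball with probability at least $c/L$. These moves contribute at most $-(c/L)(\mathbb E_tg(x_t)-1/t)$ to the drift of $g_t$.

Let $\omega(x)=\min\{1,v_t\sigma_t([x]_t)\}$. Since $g$ is bounded, a move with $\zeta\le3\sqrt L$ increases $g_t$ by at most $C\sqrt L(\omega(x)+\omega(y))$. All other moves have flow at most $Ct^{-4}$. Applying (9) to $\omega$ gives
$$\int(\omega(x)+\omega(y))\,dF\le2\,\mathbb E_t\omega_t+C\sqrt{L/t}.$$
Applying (9) to $g_t$ now gives
$$\mathbb E_t\,g(x_t)\le CL^{3/2}\big(\mathbb E_t\omega_t+\sqrt{L/t}\big).$$
By Cauchy–Schwarz and the second fact in Section 3.1, $\sum_{t\le T}\omega_t\le Cv_T\sqrt{T\gamma_T}$. Summing over $t$ and using (4) completes the proof. ∎
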